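# Log-concavity in Gaussian process methods: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Paninski stated two log-concavity results for Gaussian process density estimation, point process intensity estimation, regression and classification. The first concerns predictive densities. The second and main result concerns the likelihood of the hyperparameters. **The main result cannot be proved at full strength, because it is false.** Log-concavity in the covariance parameters and in the inverse noise scales fails already for one Gaussian observation. We deduce from a single lemma the whole of the first result, and the assertions of the second that concern the mean, for arbitrary log-concave priors. We also give two valid replacements for the assertion about covariance and noise.

## Introduction

Optimization and sampling are easier when the target is log-concave, so it is natural to ask which functions arising in Gaussian process inference have this property. Proposition 1 of Paninski (1) says that predictive densities do. Proposition 2 of that paper says that the likelihood is log-concave in the mean and, for regression and classification, jointly in the mean, certain covariance parameters and the inverse noise scales. Both statements are repeated in the survey (2, §9.11).

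To test the second, let $Z,n$ be independent standard normals and suppose that $y=Z/\theta+n$ is observed to equal $2$. This model satisfies all the hypotheses in (1). Up to a constant, its log-likelihood is

$$-\tfrac12\log(1+\theta^{-2})-\frac{2}{1+\theta^{-2}}.$$

At $\theta=1,2,3$ the values are $-1.35,\ -1.71,\ -1.85$, to two decimals. The middle value is below the average of the other two, so the function is not concave. Multimodality of Gaussian process likelihoods is well known (3, 4), but we know of no earlier correction of the statement in (1).

Our aim is therefore a short proof of what is true. The argument in (1), the only earlier one we know, treats the two propositions separately, goes through the models case by case, and quotes theorems of Prékopa (5) and Rinott (6). Here predictive densities and likelihoods come from one formula, whose log-concavity is proved once. Rinott's theorem is not needed, and Prékopa's is proved in full.

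## Log-concavity background

A function $F$ from a real vector space to $[0,\infty]$ is *log-concave* (l.c.) if

$$F((1-\lambda)a+\lambda b)\ge F(a)^{1-\lambda}F(b)^\lambda\qquad(0<\lambda<1),$$

where $0\cdot\infty=0$. Indicators of convex sets are l.c. The inequality survives products, affine substitutions, infima and increasing limits, and hence lower limits. In finite dimensions an l.c. function is Lebesgue measurable, because its superlevel sets are convex.

A random vector is l.c. if it has an l.c. density with respect to Lebesgue measure on some affine subspace, possibly a point.

**Theorem (Prékopa).** *If $U$ is an l.c. random vector and $F(a,u)$ is jointly l.c., then $a\mapsto\mathbb E F(a,U)$ is l.c.*

The proof given below is the classical level-set argument (7, 8), and we claim no novelty for it. Infinite-dimensional versions, close in spirit to our lemma, are due to Borell (9) and to Feyel and Üstünel (10).

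## Gaussian process methods background

Write $X=(G,n)$ for the latent process and the observation noise. The *coordinates* of $X$ are the values $G(t)$, the noise variables, and whichever continuous linear functionals of $G$ are predicted or constrained. As in (1), the prior is called l.c. if every finite list of coordinates is an l.c. random vector. Neither Gaussianity nor independence is assumed. A *projection* is a linear image of such a list.

Changing the mean replaces $X$ by $X_\mu=(G_\mu,n_\mu)=X+\mu$, where $\mu$ ranges over a vector space of deterministic shifts. In the unsupervised models, $G$ is real-valued and jointly measurable on a $\sigma$-finite sample space $(T,\nu)$, the shifts are measurable, and nonnegativity is meant $\nu$-almost everywhere.

In every model, the posterior is obtained by multiplying the prior by a weight

$$w(x)=h(\Pi x)\exp\Big(-\int_T\varphi(g(t))\,d\nu(t)\Big),\qquad x=(g,n),\tag{W}$$

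and then possibly conditioning on an equation $Qx=q$. Here $\Pi$ and $Q$ are projections, $h$ is finite, Borel and l.c., and $\varphi:\mathbb R\to[0,\infty]$ is convex.

**Density estimation:** The points $t_i$ are sampled from $G$, which is conditioned to be a probability density. Take $h=\prod_i g(t_i)_+$, let $\varphi$ be $0$ on $[0,\infty)$ and $\infty$ elsewhere, and impose $\int g\,d\nu=1$.

**Point process intensity estimation:** The $t_i$ form a Poisson process of intensity $f(G)$, where $f\ge0$ is convex and l.c. Take $h=\prod_i f(g(t_i))$ and $\varphi=f$, with no equation. If instead the intensity is $G$ conditioned to be nonnegative, take $f(u)=u_+$ and reset $\varphi$ to $\infty$ on $(-\infty,0)$.

**Regression:** Take $w=1$ and impose $g(t_i)+\sigma_in_i=y_i$ for all $i$. The outputs may be vectors.

**Classification:** The label $y_i$ records whether $g(t_i)+\sigma_in_i>0$. Take $\varphi=0$ and let $h$ be the indicator of the intersection of half-spaces specified by the labels. There is no equation.

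For a projection $M$, the vector $MX$ has a density on an affine subspace, of dimension $r$ say. Let $b_k$ be the volume of an $r$-dimensional ball of radius $1/k$, with $b_k=1$ if $r=0$, and put

$$\Lambda_M(\mu,v)=\liminf_{k\to\infty}\ b_k^{-1}\,\mathbb E\big[w(X_\mu)\,\mathbf 1(|MX_\mu-v|<1/k)\big].$$

The likelihood is $L(\mu)=\Lambda_Q(\mu,q)$, which means $\mathbb E\,w(X_\mu)$ when there is no equation. For the two conditioned priors we follow the convention of (1), which does not divide by the prior mass of the constraints. Proposition 3(d) shows that this convention matters.

## Results

The first result is Proposition 1 of (1), at full strength.

**Proposition 1 (Predictive density).** *In each model, for any l.c. prior and any data for which the posterior is defined, the posterior law of every projection is l.c.*

To discuss the likelihood, we recall the parameterization in (1). The vector of values $G(t_i)$ is $A_\theta G_L$, the finite-dimensional vector $(G_L,n)$ has a fixed l.c. law translated by $\mu_L$, and

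$$A_\theta^{-1}=B_\theta=\sum_k\theta_kK_k$$

for fixed matrices $K_k$. The dimension of $B_\theta V$ must not depend on $\theta$ for any set $V$, which is automatic for invertible matrices. Limits of such models are also allowed. Put $s_i=1/\sigma_i$. The supervised part of Proposition 2 of (1) asserts that the likelihood is jointly l.c. in $(\mu_L,\theta,s)$. The following holds in its place.

**Proposition 2 (Likelihood).** *Assume an l.c. prior, and fix any data.*

*(a) In all four models, $L$ is l.c. in the mean $\mu$. In the supervised models it is l.c. in $\mu_L$ for fixed $\theta$ and $s$.*

*For (b) and (c), let $\theta$ range over a convex set on which $B_\theta$ is invertible and $|\det B_\theta|$ is l.c.*

*(b) Suppose the regression outputs are $y=B_\theta^{-1}QX_\mu$, where $QX$ has a full-dimensional density. Then the likelihood is jointly l.c. in $(\mu,\theta)$.*

*(c) In either supervised model, suppose $(G_L,n)$ has a full-dimensional density. Then the complete-data likelihood, meaning the joint density of the values $G(t_i)$ and $G(t_i)+\sigma_in_i$ at any fixed point, is jointly l.c. in $(\mu_L,\theta,s)$.*

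The determinant condition holds for symmetric positive definite matrices, and for lower triangular matrices with positive diagonal. In (b) the filter acts on signal and noise together. This covers noise-free regression with an autoregressive prior on the observation sites, and noisy regression with an unknown common scale. The device behind (b) and (c) is standard: see (11, 12) for scale parameters and (13) for a Gaussian matrix version.

The next result shows why restrictions are needed.

**Proposition 3 (Counterexamples).**

*(a) For one observation, with independent Gaussian $G_L,n$ and $B_\theta=\theta>0$, the likelihood can fail to be l.c. in $\theta$ alone, and in $s$ alone. This happens in both regression and classification.*

*(b) More generally, suppose that $G_L$ and $n$ are independent, $n$ has a positive continuous density, all $\sigma_i>0$, $A_\theta\ne0$, and $c\theta$ is an allowed parameter for all $c\ge1$. Then in both supervised models there are a mean and data for which the likelihood at $c\theta$ is not l.c. in $c$.*

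*(c) For two observations, the Gaussian regression likelihood can have a non-global local maximum as a function of $\theta$.*

*(d) For either conditioned prior, the likelihood can fail to be l.c. in $\mu$ once that prior is normalized to have mass one.*

## Proofs

*Prékopa's theorem.* Absorb the density of $U$ into $F$. By Tonelli's theorem, it suffices to integrate out one real variable $u$. Replacing $F$ by $\min(F,k)\mathbf 1(|u|\le k)$ and using monotone convergence, we may assume that $F$ is bounded and has bounded support in $u$.

Fix $a_0,a_1,\lambda$, and let $f_j(u)=F((1-j)a_0+ja_1,u)$ for $j=0,\lambda,1$. We may assume that $m_0=\sup f_0$ and $m_1=\sup f_1$ are positive. Divide $f_0,f_1,f_\lambda$ by $m_0,\ m_1,\ m_0^{1-\lambda}m_1^\lambda$ respectively. This does not affect the desired inequality. For $0<z<1$,

$$\{f_\lambda>z\}\supseteq(1-\lambda)\{f_0>z\}+\lambda\{f_1>z\}.$$

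The sets on the right are nonempty intervals, so their lengths add. Integrating over $z$ gives

$$\int f_\lambda\ \ge\ (1-\lambda)\int f_0+\lambda\int f_1\ \ge\ \Big(\int f_0\Big)^{1-\lambda}\Big(\int f_1\Big)^{\lambda}.\qquad\square$$

**Lemma.** *For any weight (W) and projection $M$, the function $\Lambda_M$ is jointly l.c. If $\mathbb E\,w(X_\mu)<\infty$, then $\Lambda_M(\mu,\cdot)$ is a density of the measure $E\mapsto\mathbb E[w(X_\mu)\mathbf 1(MX_\mu\in E)]$ on the affine subspace carrying $MX_\mu$.*

*Proof.* For the first assertion it suffices to show that

$$(\mu,v)\mapsto\mathbb E\big[\min(w(X_\mu),\beta)\,\mathbf 1(|MX_\mu-v|<1/k)\big]$$

is l.c. for finite $\beta$ and $k$. We can then let $\beta\uparrow\infty$, divide by $b_k$ and take the lower limit.

The inequality to be checked involves only three values of $\mu$, which we fix. Draw $\tau_1,\tau_2,\dots$ independently of each other and of $X$ from a positive probability density $\rho$ on $(T,\nu)$. Conditionally on $X$, the strong law for $[0,\infty]$-valued variables gives

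$$\frac1m\sum_{j=1}^m\frac{\varphi(G_\mu(\tau_j))}{\rho(\tau_j)}\longrightarrow\int_T\varphi(G_\mu)\,d\nu\quad\text{almost surely.}$$

By Fubini's theorem, we can fix one deterministic sequence $(\tau_j)$ for which this holds almost surely in $X$, for all three values of $\mu$. (When $\varphi=0$ this step is unnecessary.)

Replace the integral in $w$ by the $m$th average. The quantity under the expectation becomes a jointly l.c. function of $(\mu,v)$ and finitely many coordinates of $X$. Prékopa's theorem gives the required inequality, and bounded convergence preserves it as $m\to\infty$.

The measure in the second assertion is finite and absolutely continuous on the stated subspace. Lebesgue's differentiation theorem identifies $\Lambda_M(\mu,\cdot)$ as its density. $\square$

*Predictive density.* Let $R$ be the projection to be predicted. By Bayes' rule and the lemma, its posterior density is proportional to

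$$z\mapsto\Lambda_{(R,Q)}(0,(z,q)),$$

with $Q$ and $q$ omitted if there is no equation. This is a restriction of an l.c. function to an affine subspace, so it is l.c. $\square$

Here conditioning on $QX=q$ means normalizing a slice of the joint density. One may instead define it as the weak limit of conditioning on $|QX-q|<\epsilon$. The conclusion is the same: the indicator of that event can be absorbed into $h$, and a weak limit of l.c. probability laws on $\mathbb R^d$ is l.c. (9; 2, §3.1.5).

*Likelihood.* (a) The function $L(\mu)=\Lambda_Q(\mu,q)$ is l.c. by the lemma. For the latent mean, apply the lemma to $X=(G_L,n)$ with $\varphi=0$. The conclusion passes to the pointwise limits of likelihoods allowed in (1).

(b) By a change of variables, the likelihood is $|\det B_\theta|\,\Lambda_Q(\mu,B_\theta y)$. Both factors are l.c., since $B_\theta y$ is linear in $\theta$.

(c) Let $p$ be the untranslated density of $(G_L,n)$, and let $S$ be the diagonal matrix of inverse noise scales. The density at $(g,u)$ is

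$$|\det B_\theta|\,\det S\;\,p\big((B_\theta g,\ S(u-g))-\mu_L\big).$$

The determinants are l.c., and the argument of $p$ is linear in $(\mu_L,\theta,s)$. $\square$

*Counterexamples.* A concave function that decreases somewhere continues to decrease at least linearly. Hence a finite l.c. function on $[1,\infty)$ is either nondecreasing or tends to zero at least exponentially. Parts (a), (b) and (d) use this dichotomy.

(a) Give $G_L$ and $n$ unit variance. In regression, take zero means and $y=2$. Then

$$L=(2\pi v)^{-1/2}e^{-2/v},\qquad v=\theta^{-2}+s^{-2},$$

and $L$ is strictly increasing in $v$ for $v<4$. For $s=1$, it therefore decreases strictly in $\theta\ge1$ to a positive limit, so it is not l.c. The roles of $\theta$ and $s$ can be exchanged.

In classification, give $G_L$ mean $1$ and $n$ mean $0$. With $\Phi$ the standard normal distribution function,

$$\mathbb P(y=1)=\Phi\big(s/\sqrt{s^2+\theta^2}\big).$$

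This decreases strictly in $\theta$ to $1/2$, while $\mathbb P(y=0)$ decreases strictly in $s$ to $\Phi(-1)$. Neither is l.c.

(b) At parameter $c\theta$, the outputs before thresholding are $Y(c)=A_\theta G_L/c+\sigma n$. Since $A_\theta\neq0$ and $\mathbb P(n_i>0)<1$, we can choose the mean of $G_L$ so that some scalar coordinate satisfies

$$\mathbb P(Y_i(1)>0)>\mathbb P(n_i>0)=\lim_{c\to\infty}\mathbb P(Y_i(c)>0).$$

Thus in either model the law of the data varies with $c$.

In regression, the likelihood is $\mathbb E\,\psi(y-A_\theta G_L/c)$, where $\psi$ is the positive continuous density of $\sigma n$. In classification, it is the probability that $Y(c)$ lies in an orthant. In both cases Fatou's lemma gives a positive lower limit as $c\to\infty$, for every data set. If all these likelihoods were l.c., they would all be nondecreasing in $c$. They integrate or sum to one over the data for each $c$, so the law of the data would not vary with $c$. This is a contradiction.

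(c) Take $(G_L,n)$ standard normal in $\mathbb R^4$, $B_\theta=\theta I_2$, $\sigma=(1,100)$ and $y=(2,500)$. With $u=\theta^{-2}$, the function $-2\log L$ equals, up to a constant,

$$\ell(u)=\log(1+u)+\frac4{1+u}+\log(1+10^{-4}u)+\frac{25}{1+10^{-4}u}.$$

At $u=1,\ 3,\ 100,\ 10^5$ its values are $27.69,\ 27.38,\ 29.42,\ 16.18$, to two decimals. So $\ell$ has a local minimum inside $(1,100)$. That minimum is not global, because the last term alone exceeds $24$ on this interval.

(d) For density estimation on $[0,2]$, let $G$ equal $U_1$ on $[0,1]$ and $U_2$ on $(1,2]$. Take $U_1,U_2$ to be independent normals with variance $2$ and means $-m$ and $1+m$. Given $U_1+U_2=1$, the law of $U_1$ is $N(-m,1)$, and nonnegativity truncates it to $[0,1]$. One observation in $[0,1]$ therefore has normalized likelihood

$$\frac{\int_0^1u\,e^{-mu-u^2/2}\,du}{\int_0^1e^{-mu-u^2/2}\,du}\sim\frac1m\qquad(m\to\infty),$$

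by the substitution $u=z/m$ and dominated convergence. This tends to zero more slowly than any exponential, so it is not l.c.

For a point process on $[0,1]$, take a constant intensity with law $N(-m,1)$ conditioned to be nonnegative, and observe one event. Both integrals now run over $(0,\infty)$, and the numerator gains a factor $e^{-u}$. The ratio is again asymptotic to $1/m$. $\square$

## Discussion

The positive results have a common cause. The latent process, its mean and the value to be predicted enter the integrand through sums and differences, so one integration handles them all. Evaluating the path at random points also removes the need for Riemann sums, which need not converge when paths are only Lebesgue integrable.

Covariance parameters behave differently, because they multiply the variables being integrated out. For one positive label and $\sigma=1$, the constraint $g/\theta+n>0$ holds at $(\theta,g,n)=(1,\frac32,-1)$ and at $(3,-\frac52,1)$, but fails at their midpoint. The last display in the proof in (1) replaces this constraint on a sum by separate constraints on the summands. The actual family of sets lacks the convexity that Rinott's theorem requires.

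The parameterization of (1) remains useful. Under the hypotheses of Proposition 2(c), each maximization step of the EM algorithm is a concave problem, since an average of concave functions is concave. By Proposition 3(c), however, the marginal likelihood may still have non-global local maxima.
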